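# Identification and Control under Input-Dependent Disturbances: Exact Regret Exponents and the Value of Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of regulating a nonlinear system whose unknown disturbance reacts to the control input. The disturbance enters through the $m$ inputs and is Lipschitz in the state. As a function of the input, it lies in a ball of the reproducing kernel Hilbert space (RKHS) of a Matérn kernel of smoothness $\nu$. We find the exact exponent of the minimax dynamic regret, and the exact exponent of the time spent away from the set-point. Neither depends on the state dimension or on the particular plant. With one input, the regret is subpolynomial. With three or more, its exponent is $(1/2-\nu/m)_+$. With exactly two, randomization lowers the exponent from $(1/2-\nu/2)_+$ to $(1/2-\nu)_+$, although the system has no noise. The proofs also give the query exponents of Brouwer fixed points in these spaces. In contrast to the Lipschitz case, randomized algorithms can be polynomially faster than all deterministic ones.

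## I. Introduction

Robots that land, hover near surfaces, or carry loads must hold a set-point accurately. The forces missing from their models often depend on their own commands. For example, ground effect changes with rotor speed, and worn actuators have dead zones. Such a disturbance cannot simply be estimated and subtracted, because subtracting it changes the input, and hence the disturbance. The controller must solve an unknown fixed-point equation, and it pays for every attempt.

A common remedy is to assume that this equation is a contraction [2], [3]. Zhou and Tzoumas [1] make no such assumption. They combine model predictive control (MPC) with online identification of a disturbance $h(x,u)$ in an RKHS. Their comparator is a clairvoyant controller that knows how $h$ responds to its actions. When $h$ is a finite combination of random features, they bound the dynamic regret by $\mathcal O(T^{3/4})$.

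In [1], the state and the input play the same role, as coordinates of one feature vector. We ask whether they are equally costly: *what is it worth to know how the disturbance responds to the input?*

**Contributions.** We answer this question for set-point regulation under matched disturbances, with matching upper and lower exponents.

*Description of the algorithm.* The algorithm has two modules. A nominal MPC proposes a net input, and a search module looks for a command that produces it. The search uses either kernel regression or a bisection guided by the topological degree.

*Performance guarantee.* The minimax regret is $T^{a+o(1)}$, with $a$ as follows (Theorem 1).

| Inputs | Deterministic controllers | Randomized controllers |
|---|---|---|
| $m=1$ | $0$ | $0$ |
| $m=2$ | $(1/2-\nu/2)_+$ | $(1/2-\nu)_+$ |
| $m\ge3$ | $(1/2-\nu/m)_+$ | $(1/2-\nu/m)_+$ |

For example, take two inputs and the Laplace kernel, $\nu=1/2$. The best deterministic controller has regret $T^{1/4+o(1)}$, while a randomized one achieves $T^{o(1)}$. Theorem 2 gives the corresponding result for the number of steps spent outside an $\varepsilon$-ball.

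*Approach to the lower bounds.* We hide the solution of the fixed-point equation at the end of a long tube of varying width. Thin parts are hard to detect, but they use up the RKHS norm. Against a deterministic controller, the tube need only be thin near past inputs. Against a randomized one, it must be thin along whole stretches.

*Technical assumptions.* We assume a Lipschitz plant with an exponentially stabilizing nominal controller, and a cost comparable to $\|x\|$. We need no contraction, persistent excitation, or finite parametrization. The results are theoretical. Our constants grow exponentially with the state dimension, and we make no real-time claim.

## II. Regulation under Input-Dependent Disturbances

We state Problem 1, after introducing the model and the performance metrics.

**Dynamics.** We consider
$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+h(x_t,u_t)\big),\qquad t\ge1,\tag{1}$$
where $x_t\in\mathbb R^{d_x}$ is measured and $u_t\in\mathcal U\triangleq[-3,3]^m$. The maps $f,g$ and the state $x_1$ are known, and $h$ is unknown. This is the model of [1] with a matched disturbance.

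**Assumption 1 (Nominal System).** The maps $f,g$ are Lipschitz, and $g$ is bounded and has rank $m$ everywhere. There are a known feedback $\kappa:\mathbb R^{d_x}\to[-1,1]^m$, a known Lipschitz function $V$, and constants $\underline\lambda,\overline\lambda>0$ and $\rho\in(0,1)$ such that, with $c$ the stage cost,
$$\underline\lambda\|x\|\le c(x)\le V(x)\le\overline\lambda\|x\|,\qquad V\big(f(x)+g(x)\kappa(x)\big)\le\rho V(x).$$

Given the bounds on $c$ and $V$, the decrease condition holds for a nominal MPC with a long enough horizon and its value function [1, Lemma 1], [7]. The rank condition lets the controller recover $h(x_t,u_t)$ from $x_{t+1}$.

**Disturbances.** Fix $\nu>0$ and put $s\triangleq\nu+m/2$. Let $\mathcal H\triangleq H^s(\mathbb R^m;\mathbb R^m)$. Componentwise, this Sobolev space is the RKHS of the Matérn kernel $K$ of smoothness $\nu$.

**Assumption 2 (Function Space of $h$).** For known $B$ and $L_h$, and all $x,x',u$,
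$$\|h(x,u)\|\le1,\qquad\|h(x,\cdot)\|_{\mathcal H}\le B,\qquad\|h(x,u)-h(x',u)\|\le L_h\|x-x'\|.$$

**Remark 1 (Discussion on Assumption 2).** The last two conditions hold on any ball of the Matérn RKHS in the joint variable $(x,u)$ if $\nu>1$. On a ball of the Gaussian RKHS, they hold for every $\nu$. The first condition guarantees enough control authority. Indeed, $u\mapsto\kappa(x)-h(x,u)$ maps $\mathcal U$ into itself, so it has a fixed point by Brouwer's theorem. A controller that knows $h$ can thus reproduce the nominal closed loop, at total cost at most $V(x_1)/(1-\rho)$.

**Control Performance Metrics.** We use the regret of [1] and a mistake count as in [8].

**Definition 1 (Dynamic Regret and Mistakes).** Let $x_t^\star$ be the trajectory of (1) with least total cost over $T$ steps. Then
$$\operatorname{Regret}_T^D\triangleq\sum_{t=1}^Tc(x_t)-\sum_{t=1}^Tc(x_t^\star),\qquad\operatorname{Mistakes}_\varepsilon\triangleq\#\{t\ge1:\|x_t\|>\varepsilon\}.$$

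Let $R_T^{\rm det}$ and $M_\varepsilon^{\rm det}$ be the infima, over deterministic causal controllers, of the suprema of these quantities over $h$. Define $R_T^{\rm ran}$ and $M_\varepsilon^{\rm ran}$ likewise, with randomized controllers and expected values. The controller may know $T$ or $\varepsilon$. The function $h$ is fixed before any random draw.

**Problem 1.** For a given plant, find the growth rates of these four quantities, and controllers that attain them.

## III. Algorithm

We first define a search task (Section III-A) and solve it in two ways (Sections III-B and III-C). We then use it for control (Section III-D).

### A. Disturbance Cancellation as a Search

Fix an *anchor* state $\bar x$ and a tolerance $\delta\in(0,1/2]$. Put $v=\kappa(\bar x)$ and
$$F(u)=F_{\bar x}(u)\triangleq u+h(\bar x,u)-v.$$
A *query* at $u\in\mathcal U$ returns an arbitrary $y$ with $\|y-F(u)\|\le\theta\delta$. Here $\theta\le1/8$ is a small constant, independent of $\delta$.

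A *search* stops at its first query with $\|y\|\le\delta/2$ and outputs that point, which satisfies $\|F(u)\|\le\delta$. Its *loss* is the sum of $\|F(u)\|$ over its queries. Note that $\|F\|\le4\sqrt m+1$ on $\mathcal U$.

### B. Search via Kernel Regression

Put $q_0\triangleq m/s$, $n=\lceil C_0\delta^{-q_0}\rceil$ with $C_0$ a large constant, and $\lambda=n^{-\nu/m}$. At step $t$, compute
$$\hat h_t=\arg\min_{\hat h\in\mathcal H}\ \sum_{i<t}\|y_i-u_i+v-\hat h(u_i)\|^2+\lambda^2\|\hat h\|_{\mathcal H}^2.$$
Then query a solution $u_t$ of $u+\Pi\hat h_t(u)=v$, where $\Pi$ is the projection onto the unit ball. A solution exists by Brouwer's theorem.

**Proposition 1 (Kernel Search).** *This search stops within $n$ queries. Its loss is $\mathcal O\big((1+\delta^{1-q_0})\log(1/\delta)\big)$.*

This is a version, tolerant to errors in the data, of the interpolation estimates in [9], [10].

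### C. Search via Bisection

A *certificate* on a set is a function $\hat F$ with $\|F-\hat F\|<\|\hat F\|$ at each of its points. A certificate on the boundary of a box determines the Brouwer degree of $F$ on the box. Indeed, the straight homotopy between two continuous maps satisfying this inequality avoids zero.

Fix a non-integer $\gamma>0$, a large constant $C_1$ and a small constant $c_1$. A *trial* starts from the box $\mathcal U$, which has boundary certificate $u-v$ and degree one. At step $j=1,2,\dots$, let $\ell_j$ be the longest side of the current box.

1. *Cut.* Split that side by a perpendicular *wall*. The deterministic version cuts at the midpoint and sets $A_j=C_1$. The randomized version cuts at a uniform point of the middle third and sets $A_j=C_1j\ell_j^{-1/2}$.
2. *Scan.* Divide the wall into a grid of boxes of diameter at most $c_1(\delta/A_j)^{1/\gamma}$. On each, obtain $\hat F$ by tensor-product interpolation of degree $\lfloor\gamma\rfloor$ from queries at equispaced nodes. If $\|\hat F\|\le\delta/4$ somewhere on the wall, query one such point.
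3. *Select.* Keep a half whose degree, computed from $\hat F$, is nonzero. If the data are inconsistent, keep either half.

When the diameter falls below $c_1\delta^{1/\min(\nu,1/2)}$, query the center. If the search has not stopped, begin a new trial.

For $m=2$ and $\gamma<1$, the scan may be replaced by a *walk* from one end of the wall to the other. After an answer $y$, set $\hat F=y$ on the next stretch of length $(\|y\|/(4A_j))^{1/\gamma}$. Query the end of that stretch if it lies on the wall.

**Proposition 2 (Bisection).** *Let $\gamma<\nu$ in the deterministic version, and $1/2<\gamma<\nu+1/2$ in the randomized version. The expected number of queries is $\mathcal O\big(\delta^{-(m-1)/\gamma}+\log(1/\delta)\big)$. With the walk, the expected loss is $\mathcal O(\delta^{1-1/\gamma})$.*

### D. Algorithm for Problem 1

Let $x^+$ be the successor of $x$ under $u\in\mathcal U$. Appendix B gives a constant $L$ such that, for every anchor $\bar x$,
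$$V(x^+)\le\rho V(x)+L\big(\|x-\bar x\|+\|F_{\bar x}(u)\|\big).\tag{2}$$
Taking $\bar x=x$ shows that every trajectory satisfies
$$V(x_t)\le\bar V\triangleq\max\{V(x_1),\,L(4\sqrt m+1)/(1-\rho)\}.$$

Fix a depth $I$. For $0\le i<I$, *shell* $i$ is the set $\{2^{-i-1}\bar V<V\le2^{-i}\bar V\}$. Shell $I$ is $\{V\le2^{-I}\bar V\}$. Put
$$\delta_i\triangleq2^{-i}\min\{1/2,\ (1-\rho)\bar V/(8L)\}.$$

> **Algorithm 1: Regulation by Local Searches.**
>
> 1. Partition each shell $i$ into cells of diameter at most $\theta\delta_i/(1+L_h)$.
> 2. In each cell, choose an anchor $\bar x$ and initialize a search with tolerance $\delta_i$.
> 3. At each time $t$, find the cell containing $x_t$.
>    - If its search has stopped, apply the output of that search.
>    - Otherwise, apply its next query $u_t$, observe $x_{t+1}$, and return the answer $u_t+h(x_t,u_t)-\kappa(\bar x)$.

Each answer has error at most $L_h\|x_t-\bar x\|\le\theta\delta_i$, as required. Shell $i$ lies in a ball of radius $2^{-i}\bar V/\underline\lambda$, so $\mathcal O(1)$ cells per shell suffice. This is why $d_x$ affects only constants.

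## IV. Minimax-Regret Guarantee

Define
$$q_{\rm det}\triangleq\min\Big\{\frac{2m}{2\nu+m},\ \frac{m-1}{\nu}\Big\},\qquad q_{\rm ran}\triangleq\min\Big\{\frac{2m}{2\nu+m},\ \frac{m-1}{\nu+1/2}\Big\}.$$
The first entry of each minimum is $q_0$. Below, $*$ stands for det or ran, and $B_0$ is a constant depending only on $m$ and $\nu$.

**Theorem 1 (Minimax Regret).** *For every plant satisfying Assumption 1, every $L_h\ge0$ and every $B\ge B_0$,*
$$\lim_{T\to\infty}\frac{\log(1+R_T^*)}{\log T}=1-\frac1{\max\{q_*,1\}}.$$
*These are the exponents tabulated in Section I.*

**Theorem 2 (Minimax Mistakes).** *Under the same conditions,*
$$\lim_{\varepsilon\to0}\frac{\log(1+M_\varepsilon^*)}{\log(1/\varepsilon)}=q_*.$$

Algorithm 1 gives both upper bounds, for every $B$. Theorem 2 remains informative when the regret exponent is zero. For $m\ge2$, it shows that randomization lowers the mistake exponent exactly when $\nu>m(m-2)/2$.

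**Corollary 1 (Fixed Points).** *Let $B\ge B_0$, and consider maps $h\in\mathcal H$ with $\|h\|_\infty\le1$ and $\|h\|_{\mathcal H}\le B$. The minimax expected number of exact evaluations needed to reach a point with $\|u+h(u)\|\le\delta$ is $\delta^{-q_*+o(1)}$.*

**Remark 2 (Role of Randomization).** On a prescribed wall, a function in $\mathcal H$ may have only $\nu$ derivatives in the Hölder sense. On a typical wall, it has almost $\nu+1/2$. Random cuts gain this half derivative. The deterministic lower bound shows that adaptivity cannot replace them.

**Remark 3 (Size of the Ball).** For $\nu<1$, the results hold for every $B>0$. Replacing a hard instance $h(u)$, centered at the origin, by $rh(u/r)$ with $r\le1$ multiplies its norm by $\mathcal O(r^{1-\nu})$ and its residuals by $r$. For $\nu>1$ and $m\ge2$, some condition on $B$ is needed, since a small ball contains only contractions.

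## V. Related Work

We discuss adaptive control, online learning for control, noise-free kernel methods, and fixed-point computation.

*Adaptive control.* The fixed-point equation caused by input dependence appears in [2], [3], where a contraction property is assumed or enforced. We quantify the cost of doing without it. Ho et al. [8] give mistake bounds for general model classes through consistent model chasing. Theorem 2 gives the exact exponent for our class.

*Online learning for control.* Besides the $\mathcal O(T^{3/4})$ bound of [1], regret of order $\sqrt T$ is known for parametric matched uncertainty [11] and, up to information-gain factors, for episodic kernel models [12]. Those two papers allow stochastic noise, and [1] allows unmatched disturbances. In our narrower setting, the exponent is below $1/2$ on the whole infinite-dimensional ball, and it is optimal for each individual plant. The follow-up [13] to [1] analyzes unknown targets whose dynamics do not depend on the robot.

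*Noise-free kernel methods.* Maximization over a Matérn ball has error of order $n^{-\nu/m}$ after $n$ queries [14], and cumulative regret exponent $(1-\nu/m)_+$ [15]. The extra factor $n^{-1/2}$ behind Proposition 1 is due to Wenzel, Santin and Haasdonk [9], who build on [10]. That estimate holds along any sequence of inputs. Theorem 1 shows that, for $m\ge3$, the regret exponent does not improve when only one good input is needed.

*Fixed-point computation.* Hirsch, Papadimitriou and Vavasis [4] introduced lower bounds that hide a fixed point at the end of a path. Chen and Deng [5] showed that divide-and-conquer is optimal among deterministic algorithms for Lipschitz maps, with $\Theta(\delta^{-(m-1)})$ queries. Chen and Teng [6] showed that randomization does not improve this order. We borrow the bisection, the hidden path, and the idea of hierarchical random paths from these works. Tubes carrying a degree also occur in the dipole construction of [16]. Our additions are the random walls, the widths that vary with scale or with past queries, and the analysis of queries that hit a hidden tube. To our knowledge, the exponents in Corollary 1 and the gap between them are new.

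## VI. Conclusion

We found the minimax exponents of regret and mistakes for regulation under a matched, input-dependent RKHS disturbance (Theorems 1 and 2). They depend only on the kernel's smoothness, the number of inputs, and whether the controller may randomize. The subpolynomial factors remain open, as do the rates for unmatched disturbances and moving references.

## Appendix

Throughout, $C$ denotes a constant that may change from line to line.

### A. Proof of Theorems 1 and 2 and Corollary 1

We use two lemmas, proved in Appendices B and E.

**Lemma 1 (Closed Loop).** *Let $N_{\rm q}$ and $\Lambda$ be the total number of queries and the total loss of all searches in Algorithm 1. Then $\sum_{t\le T}c(x_t)\le C(1+T\delta_I+\Lambda)$. Also, $x_t$ lies outside shell $I$ for at most $C(I+1)(N_{\rm q}+1)$ times $t$.*

**Lemma 2 (Hard Instances).** *Let $m\ge2$, $v\in[-1,1]^m$ and $\beta>1/q_*$, and let $n$ be large. Consider any algorithm of type $*$ that makes $n$ exact queries to $F(u)=u+h(u)-v$. There is a smooth $h$ with $\|h\|_\infty\le1$ and $\|h\|_{\mathcal H}\le B_0$ such that, with probability at least $1/2$, all queries satisfy $\|F(u_t)\|\ge n^{-\beta}$.*

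*The table.* For $m\ge2$, we have $q_{\rm det}=q_0$ exactly when $2\nu\le m(m-1)$, and $q_{\rm ran}=q_0$ exactly when $2\nu\le m(m-2)$. Also, $q_0>1$ exactly when $2\nu<m$. Hence $\max\{q_*,1\}=\max\{q_0,1\}$, except possibly in two cases. For $m=1$, we have $q_*=0$. For $m=2$, we have $q_{\rm ran}=1/(\nu+1/2)$. Since $1-1/q_0=1/2-\nu/m$, this gives the table.

*Upper bounds.* For any $q>q_*$, Proposition 1 or 2 gives a search with $\mathcal O(\delta^{-q})$ expected queries. This is the upper bound in Corollary 1. For Theorem 2, take the least $I$ with $2^{-I}\bar V\le\underline\lambda\varepsilon$. Then Lemma 1 bounds the expected mistakes by $\mathcal O(\varepsilon^{-q}\log(1/\varepsilon))$.

For Theorem 1, suppose a search has expected loss $\mathcal O(\delta^{1-q}\log(1/\delta))$ with $q\ge1$. Choose $I$ so that $\delta_I\asymp T^{-1/q}$. Lemma 1 then gives expected regret $\mathcal O(T^{1-1/q}\log^2T)$. We apply this as follows.

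- For $m=1$, deterministic bisection makes $\mathcal O(\log(1/\delta))$ queries of bounded loss, so $q=1$ is allowed.
- For randomized control with $m=2$, use the walk, with $q=1/\gamma$ and $\gamma\uparrow\min\{1,\nu+1/2\}$.
- Otherwise, use the kernel search, with $q=\max\{q_0,1\}$.

*Lower bounds.* Regret and mistakes are nonnegative, so only positive exponents need proof. Put $v=\kappa(0)$. Since $V(0)=0$, Assumption 1 gives $f(0)+g(0)v=0$. For $h$ independent of $x$,
$$x_{t+1}=g(0)F(u_t)+f(x_t)-f(0)+\big(g(x_t)-g(0)\big)\big(u_t+h(u_t)\big).$$
As $g(0)$ is injective,
$$\|F(u_t)\|\le C_2\big(\|x_t\|+\|x_{t+1}\|\big).\tag{3}$$
The values $F(u_t)$ determine the trajectory, so every controller is a query algorithm.

Consider the event in Lemma 2. With $n=T-1$, (3) makes the total cost at least $n^{1-\beta}/C$, while the comparator's cost is bounded by Remark 1. With $n=\lfloor(4C_2\varepsilon)^{-1/\beta}\rfloor$, (3) forces a mistake at time $t$ or $t+1$ for every $t\le n$, hence at least $n/2$ mistakes. With $n=\lfloor(2\delta)^{-1/\beta}\rfloor$, no query has residual at most $\delta$. Letting $\beta\downarrow1/q_*$ proves the three lower bounds. ∎

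### B. Proof of Lemma 1

The difference between $x^+$ and $f(\bar x)+g(\bar x)\kappa(\bar x)$ equals
$$f(x)-f(\bar x)+\big(g(x)-g(\bar x)\big)\kappa(\bar x)+g(x)\big(h(x,u)-h(\bar x,u)+F_{\bar x}(u)\big).$$
The Lipschitz conditions and the decrease of $V$ at $\bar x$ now give (2).

Let $\Lambda_t$ be the loss at time $t$, which is zero if no query is made. If $x_t$ is in shell $i$, then (2) gives
$$V(x_{t+1})\le\rho V(x_t)+2L\delta_i+L\Lambda_t.$$
For $i<I$, we have $2L\delta_i\le\frac{1-\rho}2V(x_t)$. So in all cases
$$V(x_{t+1})\le\tfrac{1+\rho}2V(x_t)+2L\delta_I+L\Lambda_t.$$
Summing over $t$ and using $c\le V$ proves the first claim.

Outside shell $I$, a step without a query contracts $V$ by the factor $(1+\rho)/2$. Inside shell $I$, such a step stays in the shell, because $2L\delta_I\le(1-\rho)2^{-I}\bar V$. So the start and each query are followed by at most $C(I+1)$ states outside shell $I$, up to the next query. ∎

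### C. Proof of Proposition 1

Write $h=h(\bar x,\cdot)$ and $\xi_t=y_t-F(u_t)$. For the analysis, run all $n$ steps, with $\xi_t=0$ after the search stops.

In the direct sum of the scalar RKHS and $\mathbb R^n$, put $\psi_t=(K(u_t,\cdot),\lambda e_t)$. Let $\varsigma_t$ be the distance from $\psi_t$ to the span of its predecessors. Componentwise, $h(u_t)+\xi_t$ is the inner product of $\psi_t$ with $(h,\xi/\lambda)$. Likewise, $\hat h_t(u_t)$ is the inner product of $\psi_t$ with the projection of $(h,\xi/\lambda)$ onto that span.

Gram–Schmidt and Bessel's inequality therefore give $\|h(u_t)+\xi_t-\hat h_t(u_t)\|=\varsigma_ta_t$, where
$$\sum_ta_t^2\le A^2\triangleq B^2+n\theta^2\delta^2/\lambda^2.$$
Since $F(u_t)=h(u_t)-\Pi\hat h_t(u_t)$ and $\|h(u_t)\|\le1$,
$$\|F(u_t)\|\le\varsigma_ta_t+\theta\delta.\tag{4}$$

We next bound $\varsigma_t$. Multiply a function of unit $H^s$ norm by a fixed cutoff equal to one on $\mathcal U$, and expand it in a Fourier series on $[-4,4]^m$. By Cauchy–Schwarz, the frequencies above $R\ge1$ contribute at most $CR^{-\nu}$ at any point. By duality, for every $d\ge0$, all $K(u,\cdot)$ with $u\in\mathcal U$ lie within $C(d+1)^{-\nu/m}$ of one subspace of dimension at most $d$.

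Hence, for the kernel matrix of any $l\le n$ queries, the eigenvalues after the $d$-th sum to at most $Cl(d+1)^{-2\nu/m}$. Taking $d=\lfloor i/2\rfloor$ bounds the $i$-th eigenvalue by $Cl\,i^{-1-2\nu/m}$. Adding $\lambda^2\le l^{-2\nu/m}$ preserves this bound. So the Gram determinant of the corresponding $\psi_t$ is at most
$$(Cl)^l(l!)^{-1-2\nu/m}\le(Cl^{-2\nu/m})^l.$$
This determinant is at least the product of their $\varsigma_t^2$. Thus the $l$-th largest $\varsigma_t$ is at most $Cl^{-\nu/m}$.

At least $n/2$ indices therefore have $\varsigma_t\le C\lambda$, and one of them has $a_t\le A\sqrt{2/n}$. For that index, (4) gives $\|y_t\|\le C(Bn^{-s/m}+\theta\delta)$, with $C$ independent of $C_0$ and $\theta$. This is at most $\delta/2$ for large $C_0$ and small $\theta$, so the search stops.

With these choices, $A=\mathcal O(1)$. By (4) and Cauchy–Schwarz, the loss is at most
$$C\Big(\sum_{l\le n}l^{-2\nu/m}\Big)^{1/2}+n\delta\le C\big(1+n^{1-s/m}\big)\sqrt{1+\log n}+n\delta.$$
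Since $n^{-s/m}\le\delta$, the claim follows. ∎

### D. Proof of Proposition 2

Call the $j$-th wall *good* if $F$ has $C^\gamma$ norm at most $A_j$ on it. For large $C_1$, every deterministic wall is good, by Sobolev embedding. For $m=1$, walls are points and are always good.

For random walls with $m\ge2$, Plancherel's theorem gives, in each coordinate direction,
$$\int_{\mathbb R}\big\|h(\bar x,\cdot)|_{\{u^{(i)}=a\}}\big\|_{H^s(\mathbb R^{m-1})}^2\,da\le CB^2.$$
Given the past, the cut is uniform on an interval of length $\ell_j/3$. So the squared norm of the slice has conditional mean at most $CB^2/\ell_j$. Moreover, $H^s(\mathbb R^{m-1})\subset C^\gamma$, because $\gamma<s-(m-1)/2$. The affine part $u-v$ has bounded norm. By Markov's inequality, for large $C_1$, wall $j$ is bad with conditional probability at most $1/(4j^2)$. Thus a trial meets a bad wall with conditional probability less than $1/2$.

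Suppose all walls of a trial are good.

- In a scan, Taylor's theorem and the bounded Lebesgue constant give $\|F-\hat F\|\le C(c_1^\gamma+\theta)\delta\le\delta/8$. If $\|\hat F\|\le\delta/4$ somewhere, the extra query stops the search. Otherwise, $\hat F$ is a certificate.
- In a walk, an answer that does not stop the search has $\|y\|>\delta/2$. On the following stretch, $\|F-y\|\le\|y\|/4+\theta\delta<\|y\|$. So $\hat F$ is again a certificate.

By additivity of the degree, every selected box has nonzero degree and contains a zero of $F$. The map $F$ is Hölder with exponent $\min(\nu,1/2)$ and a uniform constant. So the final query stops the search when $c_1$ is small. The expected number of trials is therefore at most two.

It remains to bound one trial, whether or not its walls are good. Every $m$ cuts multiply $\ell_j$ by at most $2/3$, so there are $\mathcal O(\log(1/\delta))$ walls. Wall $j$ takes at most $C\big(1+\ell_j(A_j/\delta)^{1/\gamma}\big)^{m-1}$ queries. Also, $\sum_j\ell_jA_j^{1/\gamma}\le C$, where the randomized case uses $\gamma>1/2$. This proves the query bound.

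In a walk, a query followed by a full stretch of length $\Delta$ has loss at most
$$2\|y\|=2\Delta(4A_j)^{1/\gamma}\|y\|^{1-1/\gamma}\le C\Delta A_j^{1/\gamma}\delta^{1-1/\gamma}.$$
These lengths sum to at most $\ell_j$ on wall $j$. The last query on each wall, and the query at the center, have bounded loss. Summing over $j$ proves the loss bound. ∎

### E. Proof of Lemma 2

Translate so that $v=0$. Fix an even integer $D\ge6$ and put $b=D^m$. From now on, constants may depend on $m$, $\nu$, $b$ and the exponent $\sigma$ below. They do not depend on $n$, on the depth $J$, or on the algorithm.

**Cubes.** The root $Q$ is the cube of side $1/(4\sqrt m)$ centered at the origin. It has height $J\ge1$. Split each cube of positive height into $b$ equal subcubes, and shrink each about its center by a factor of three. These closed cubes are its *children*, and their height is one less. A cube of height $i$ has side $\ell_i=(3D)^{i-J}\ell_J$. Cubes of height zero are *leaves*. The *region* of a non-leaf cube is the cube minus the interiors of its children.

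**Ports and links.** The *in-port* and *out-port* of a cube are the centers of its faces with least and greatest first coordinate. A port has the height of its cube.

A *link* of a non-leaf cube $P$ is an arc of the complete directed graph whose vertices are the $b$ children and one extra vertex $\infty$. An arc leaves a child at its out-port and enters a child at its in-port. An arc from $\infty$ starts at the in-port of $P$, and an arc to $\infty$ ends at the out-port of $P$.

**Tubes.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^{m-1}$. For each link, fix a smooth embedding $\Gamma$ of $[0,1]\times\mathbb B$ into the region, with these properties.

- Near an end $\tau_0\in\{0,1\}$, located at a port $z$ of a cube of side $\ell$, we have $\Gamma(\tau,y)=z+r_0\ell\,(\tau-\tau_0,y)$. Here $r_0<1/2$ is a small constant.
- Only the two end disks meet the boundary of the region.
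- If $m\ge3$, links of the same cube with no common port have disjoint tubes.

To obtain these tubes, join the ports by embedded arcs through the connected interior of the region, in direction $e_1$ near both ends. For $m\ge3$, general position gives the disjointness. Since $SO(m-1)$ is connected, each arc has a normal frame equal to $(e_2,\dots,e_m)$ near both ends. Now thicken the arcs slightly and reparametrize. We make these finitely many choices once and rescale them to every cube.

In each leaf, we also fix straight tubes from the in-port to the center and from the center to the out-port. They have the same form near their ends.

**Wires.** Let two distinct leaves have a lowest common ancestor of height $j$. The *wire* from the first to the second starts at the center of the first. It ascends through out-ports, crosses one link of the common ancestor, and descends through in-ports to the center of the second. Its tubes join into a smooth embedding of $[0,2j+1]\times\mathbb B$. The unit intervals are its *pieces*, of heights $0,1,\dots,j,\dots,1,0$.

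Put $k=\lfloor s\rfloor+1$. A wire has an *offset* $y_0\in\frac12\mathbb B$ and a smooth *width* $w(\tau)\in(0,1/2]$. We require $w=1/2$ near both ends, and
$$|w^{(l)}|\le Cw^{1-l},\qquad1\le l\le k.\tag{5}$$
Let $\chi(\tau)\in[0,1]$ be a fixed smooth function of the distance to the nearer end, equal to one within distance $1/4$ and zero from distance $1/2$ on. Fix a smooth map $\Theta:\mathbb R^{m-1}\to S^{m-1}$ of degree $\pm1$ that equals $e_1$ for $\|y\|\ge1/2$. The *field* of the wire at the point $\Gamma(\tau,y)$ is
$$\Theta\Big(\frac{y-(1-\chi(\tau))y_0}{w(\tau)}\Big).\tag{6}$$
It equals $e_1$ for $\|y\|\ge3/4$, and it equals $\Theta(2y)$ near the ends.

**Tours.** A *tour* is a sequence of distinct leaves in which the leaves of any one cube are consecutive. Successive leaves are joined by wires. An *entry wire*, with offset zero and width $1/2$, descends from the in-port of $Q$ to the center of the first leaf. A tour uses each port at most once, and hence at most $b+1$ links of each cube.

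Define $G:Q\to\mathbb R^m$ by (6) on the wires and by $e_1$ elsewhere. For $m=2$, link tubes of one cube may overlap. There we identify $\mathbb R^2$ with $\mathbb C$ and $e_1$ with $1$, and multiply the fields. On the outgoing tube of the last leaf, we set $G=e_1+\chi(\tau)(\Theta(2y)-e_1)$, with $\chi$ as at the start of a wire. Then $G$ is smooth, $\|G\|\le1$, and $\|G\|=1$ outside the last leaf.

**The disturbance.** Near $\partial Q$, the field $G$ does not depend on $J$ or on the tour, and its degree on $\partial Q$ is $\pm1$. Reflect the argument of $\Theta$, if necessary, to make this degree $+1$. By Hopf's theorem, maps from a sphere to itself with equal degree are homotopic [19]. So $G$ has a fixed smooth extension outside $Q$ that has unit length and equals $u/\|u\|$ for $\|u\|\ge1/4$.

Let $\zeta$ be a fixed smooth cutoff with values in $[0,1]$, equal to one for $\|u\|\le1/4$ and zero for $\|u\|\ge1/2$. For $\alpha=n^{-\beta}\le1/4$, put
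$$h=\zeta\,(\alpha G-u),\qquad F=\alpha\zeta G+(1-\zeta)u.$$
Then $\|h\|_\infty\le1$, and $\|F\|\ge\alpha$ outside the last leaf. If $\alpha\|\zeta G\|_{\mathcal H}\le1$, then also $\|h\|_{\mathcal H}\le B_0\triangleq1+\|\zeta u\|_{\mathcal H}$.

Call a tour *$\sigma$-admissible* if each piece of height $i$ satisfies
$$\int_{\rm piece}w^{-2\nu-1}\,d\tau\le CJ^Cb^{\sigma i}.$$
The next three lemmas are proved in Appendices F–H.

**Lemma 3 (Norm of a Tour).** *A $\sigma$-admissible tour satisfies*
$$\|\zeta G\|_{\mathcal H}^2\le CJ^C\,3^{2\nu J}\,b^{J\max\{1+2\nu/m,\ \sigma\}}.$$

**Lemma 4 (Deterministic Algorithms).** *Let $\sigma>\max\{1,2\nu/(m-1)\}$ and $b^J>n$. For every deterministic algorithm, there is a $\sigma$-admissible tour whose last leaf contains none of its first $n$ queries.*

**Lemma 5 (Randomized Algorithms).** *Let $\sigma=(2\nu+1)/(m-1)$. There is a distribution on $\sigma$-admissible tours under which any algorithm making $n$ queries hits the last leaf with probability at most $CJn(16/b)^J$.*

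In the deterministic case, take the least $J$ with $b^J>n$. In the randomized case, take the least $J$ for which the bound in Lemma 5 is at most $1/2$, and fix one tour by averaging. In both cases, $J\le(1+o(1))\log n/\log(b/16)$. Lemma 3 then gives
$$\frac{\log\|\zeta G\|_{\mathcal H}}{\log n}\le\frac{\nu\log3+\frac12\max\{1+2\nu/m,\sigma\}\log b}{\log(b/16)}+o(1).$$
The number $\frac12\max\{1+2\nu/m,\sigma\}$ equals $1/q_{\rm ran}$ in Lemma 5. In Lemma 4, it can be made arbitrarily close to $1/q_{\rm det}$. So for a suitable $\sigma$, a large fixed $b$, and all large $n$, the right side is below $\beta$. Then $\alpha\|\zeta G\|_{\mathcal H}\le1$, which proves Lemma 2. ∎

### F. Proof of Lemma 3

Since $m\ge2$, we have $s>1$, and so $s<k<2s$. We use the Gagliardo–Nirenberg inequality [17]
$$\|\varphi\|_{H^s}\le C\|\varphi\|_\infty^{1-s/k}\|\varphi\|_{W^{k,2s/k}}^{s/k},$$
which holds because $2s/k>1$. The function $\zeta G$ is bounded by one and has fixed compact support. With Poincaré's inequality, we get
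$$\|\zeta G\|_{\mathcal H}^2\le C\Big(1+\int_Q\|\nabla^kG\|^{2s/k}\Big).$$

On a piece of height $i$, the derivatives of (6) vanish outside an *active set*, where the numerator in (6) has norm at most $w/2$. On this set, (5) and the chain rule bound the derivatives of order $l\le k$ by $C(\ell_iw)^{-l}$. The part of the active set between $\tau$ and $\tau+d\tau$ has volume at most $C\ell_i^mw^{m-1}d\tau$.

For $m=2$, at most $b+1$ fields are multiplied at a point. By Leibniz's rule, $\|\nabla^kG\|^{2s/k}$ is at most $C$ times the sum of $(\ell_iw)^{-2s}$ over the active pieces. So, for every $m\ge2$,
$$\int_Q\|\nabla^kG\|^{2s/k}\le C\sum_{\rm pieces}\ell_i^{-2\nu}\int_{\rm piece}w^{-2\nu-1}\,d\tau.$$
The outgoing tube of the last leaf counts here as a piece of width $1/2$. There are at most $(b+1)b^{J-i}$ pieces of height $i$, and $\ell_i^{-2\nu}\le C3^{2\nu J}b^{2\nu(J-i)/m}$. Summing over $i$ proves the lemma. ∎

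### G. Proof of Lemma 4

We extend the tour while answering the queries. Call a cube of height $i$ *full* if it contains at least $b^i$ queries, counted with multiplicity. The root is never full. Every non-full cube of positive height has a non-full child. We maintain the invariant that the last leaf and its ancestors are not full. In particular, the last leaf contains no query.

*Extending the tour.* Start with any leaf and its entry wire. Suppose a new query breaks the invariant, and let $P$ be the highest full cube containing the last leaf. Descend from the parent of $P$ through non-full cubes to a leaf, and append that leaf. We move from a cube to one of its siblings only when the cube is full. So the non-full sibling we enter has not been visited, and the sequence remains a tour.

Each query is answered with the current $F$, after any extension. It remains to choose the new wire so that the earlier answers are unchanged.

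*Choosing the offset.* Let $(\tau_l,y_l)$ be the coordinates of the earlier queries that lie in the tube of the new wire. Each piece lies in one of the two end leaves or in one of their ancestors. So a piece of height $i$ contains fewer than $b^i$ earlier queries, and the end leaves contain none.

Put $d_l=\|y_l-y_0\|$. For $y_0$ uniform in $\frac12\mathbb B$, we have $\mathbb E\,d_l^{-2\nu/\sigma}\le C$, because $2\nu/\sigma<m-1$. Hence some $y_0$ satisfies
$$\sum_{\rm pieces}b^{-i}\sum_{l\in\rm piece}d_l^{-2\nu/\sigma}\le CJ.$$
Since $\sigma>1$, each piece of height $i$ then satisfies
$$\sum_{l\in\rm piece}d_l^{-2\nu}\le(CJb^i)^\sigma.\tag{7}$$

*Choosing the width.* Put
$$d(\tau)=\min\Big\{\tfrac12,\ \min_l\sqrt{(\tau-\tau_l)^2+d_l^2}\Big\}.$$
This is the distance from $(\tau,0)$ to a closed subset of the plane. The regularized distance [18, Ch. VI, Thm. 2] provides a smooth $\tilde w$ with $d/C\le\tilde w\le d$ and $|\tilde w^{(j)}|\le Cd^{1-j}$ for $j\le k$. The constants do not depend on the set.

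Take $w=\chi/2+(1-\chi)\tilde w$. The end pieces contain no earlier query, so $d=1/2$ on the support of $\chi$. Thus (5) holds and $w\ge d/C$.

Since $\chi(\tau_l)=0$ and $w(\tau_l)\le d_l$, the new field equals $e_1$ at each $(\tau_l,y_l)$. All other changes to $G$ occur in the two end leaves. So the earlier answers are preserved.

Finally, the integral of $w^{-2\nu-1}$ over a piece is at most $C(1+\sum_ld_l^{-2\nu})$, where the sum runs over that piece and its neighbors. By (7), the tour is $\sigma$-admissible. ∎

### H. Proof of Lemma 5

*The distribution.* Order the children of each cube uniformly and independently. This orders all the leaves into a tour. Give each leaf an independent offset with the uniform law $\mu$ on $\frac12\mathbb B$, to be used by the wire leaving it. Put $\omega=b^{-1/(m-1)}$, and give a wire with $2j+1$ pieces the width
$$w(\tau)=\frac{\chi(\tau)}2+(1-\chi(\tau))\,\frac{\omega^\tau+\omega^{2j+1-\tau}}4.$$
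Then (5) holds, and $\omega^{i+1}/4\le w\le\omega^i/2$ on a piece of height $i$. So the tour is $\sigma$-admissible. By conditioning on its random seed, we may assume that the algorithm is deterministic.

The ordering in a cube corresponds to a uniform directed Hamiltonian cycle on its children and $\infty$. The links of all these cycles partition the ports into chains, which we call *strands*. Each strand has at most $2J$ ports. One strand follows the entry wire. Every other strand starts at a leaf and carries that leaf's offset. Among these, only the strand of the last leaf has a port of height $J$, and it carries no wire.

*Additional information.* We keep a transcript that determines all the answers. Initially, it reveals the entry strand. To *trace* a port is to reveal its strand and the offset of that strand. Ports of revealed strands are *known*. A cube is *heavy* once traces have revealed at least $b/2$ of its links. Each unknown port $z$ has a set $S_z$ of excluded offsets, initially empty. Put $\eta=1/(2J(b+1))$.

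Queries outside $Q$ carry no information. For a query $u\in Q$, let $P$ be the lowest cube containing it. We apply three rules.

1. If $P$ is a leaf, trace its unknown ports, one at a time.
2. If $P$ has height $i\ge1$, consider all possible links of $P$ whose tubes contain $u$. Let $S(u)$ be the set of offsets within $\omega^i$ of the $y$-coordinate of $u$ in one of these tubes. Then $\mu(S(u))\le Cb^{-i}$. Process in turn each port $z$ of $P$ or of its children that is still unknown.
   - If $\mu(S_z\cup S(u))>\eta$, trace $z$.
   - Otherwise, *test* whether the offset of its strand lies in $S(u)$. If it does, trace $z$. If not, add $S(u)$ to $S_z$.
3. After each trace in rules 1 and 2, repeat the following while some heavy cube has an unknown port: trace such a port of greatest height.

The transcript then determines $G(u)$. In a leaf, both strands are known. In a region, each wire passing through it is either revealed or has field $e_1$ at $u$.

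*Claim.* Suppose an unknown port $z$ of height $j$ is about to be tested, or traced without a test. Given the transcript, its strand has a port of height $i\ge j$ with probability at most $(8/b)^{i-j}$. The probability that, in addition, its offset lies in a given set $S$ is at most $2\mu(S)(8/b)^{i-j}$.

*Proof of the claim.* By Bayes' rule, the conditional law of the orderings is supported on those containing the revealed links. On that set, it is proportional to
$$\prod_{\text{unrevealed strands}}\Big(1-\mu\Big(\bigcup_{z'\in\rm strand}S_{z'}\Big)\Big).$$
Each factor lies in $[b/(b+1),1]$, since $2J\eta=1/(b+1)$. Given the orderings as well, an unrevealed offset is uniform on a set of measure at least $1/2$. So the second assertion follows from the first.

Changing the ordering of one cube affects at most $b+1$ factors, and their product lies in $[1/4,1]$. Hence, given the transcript and all other orderings, the law of this ordering is at most four times the uniform law on the orderings consistent with its revealed links.

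Suppose $z$ is the out-port of $P_j$, whose ancestors are $P_{j+1},P_{j+2},\dots$. Its strand reaches height $i$ exactly when $P_{l-1}$ is the last child of $P_l$ for all $j<l\le i$. If one of these $P_l$ has a known out-port, the event is impossible, since $z$ is unknown. Otherwise, rule 3 ensures that none of them is heavy.

Each such $P_l$ then has $r\le b/2$ known links, including a possible entry link. The link leaving $P_{l-1}$ is not among them. There are $(b-r)!$ Hamiltonian cycles through the known links. At most a fraction $1/(b-r)\le2/b$ of them contain the arc from $P_{l-1}$ to $\infty$. So each of the $i-j$ conditions has probability at most $8/b$, given the transcript and all other orderings. Successive conditioning gives the bound. In-ports are treated in the same way, with first children. This proves the claim.

*Counting.* Let $X_i$ be the number of traced strands that have a port of height $i$, and put $X_{-1}=0$. Let $W_j$ be the number of traces made without a test at ports of height $j$, plus twice the sum of $\mu(S(u))$ over the tests at those ports. Summing the claim over all operations gives
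$$\mathbb E X_i\le Y_i\triangleq\sum_{j=0}^i(8/b)^{i-j}\,\mathbb EW_j.$$
We bound the contribution of each rule to $W_j$.

- Rule 1 contributes at most $2n$, and only for $j=0$.
- Rule 2 processes ports of height $j$ only when $P$ has height $j$ or $j+1$. The measures $\mu(S(u))$ offered to these ports sum to at most $Cnb^{-j}$. A port traced without a test has received more than $\eta$ of this sum. So the contribution is at most $CJnb^{-j}$.
- A strand has at most two links in cubes of height $j$, and none unless it has a port of height $j-1$. So at most $4X_{j-1}/b$ cubes of height $j$ are heavy, and rule 3 contributes at most $8X_{j-1}/b$.

With $Y_{-1}=0$, it follows that
$$Y_i=\frac8bY_{i-1}+\mathbb EW_i\le\frac{16}bY_{i-1}+CJnb^{-i}.$$
Hence $\mathbb EX_J\le CJn(16/b)^J$. A query in the last leaf forces $X_J\ge1$, so Markov's inequality completes the proof. ∎
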